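# The exact signal threshold for forward factorial screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening is known to recover the nonzero effects of a completely randomized $2^K$ experiment when the design is nearly uniform, the standardized potential outcomes are bounded, and the effects exceed $N^{-1/2}$ by a power of the sample size $N$. We find the smallest effect size at which recovery is possible. With at most $s$ nonzero effects, it is $\sqrt{2\log\bar m}+\sqrt{2\log s}+O(1)$ standard errors, where $\bar m$ is an explicit function of $K$, $s$ and the type of heredity. Below this level every procedure fails in the worst case. Above it, forward screening with a known noise scale succeeds for arbitrary potential outcomes, group sizes and interaction orders. Data-driven versions reach the same level under weak conditions, including in unreplicated experiments. The main tool shows that all factorial effect estimators have Gaussian-type tails after one common random term is removed.

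**Keywords:** design-based inference; heredity; heavy tails; minimax threshold; random permutation; variable selection

## 1 Introduction

### 1.1 Motivation

Forward screening tests the main effects first and then tests only those interactions whose parents were retained. Its design-based theory is due to the manuscript *Forward factorial screening with statistical inference*, cited below as FFS; see Shi, Wang and Ding (2025) for the journal version. Theorem 1 of FFS states that the procedure selects the true model with probability tending to one. It assumes nearly equal group sizes, bounded standardized outcomes, a well-conditioned correlation matrix, and effects of order $N^\delta$ with $\delta>-1/2$.

That theorem does not say how small the effects may be, whether another procedure could do better, or whether the outcome conditions are needed. This paper addresses all three questions.

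### 1.2 Our contribution

First, we prove a finite-sample screening guarantee with no regularity condition on the outcomes, the allocation, the model size or the depth of the search (Theorem 1).

Second, we treat an unknown noise scale (Theorem 2). A robust cutoff works whenever the usual standard error does not collapse, and a trimmed cutoff covers experiments with one unit per arm. The original Bonferroni rule needs only a Lindeberg condition on the outcomes, and Theorem 1 of FFS is a special case.

Third, we determine the minimax threshold up to an additive constant under both weak and strong heredity (Theorem 3). Forward screening attains it.

### 1.3 Literature review

The algorithm and the level-by-level induction come from FFS. Its analysis uses the Berry–Esseen bounds of Shi and Ding (2026) and pays an error of order $N^{-1/3}$ per test, which limits the number of tests it can handle. Bernstein-type bounds for permutations (Albert, 2019; Polaczyk, 2023) decay faster but involve the largest entry of the population. For independent summands, maximal inequalities under two moments are known up to constant factors; see Kuchibhotla and Patra (2022). Chen, Kiesel and Woody (2026) show that a few dominant units can make a studentized treatment effect nonnormal. Such populations are allowed here.

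In the Gaussian sequence model with $p$ unstructured coordinates, the recovery threshold is $\sqrt{2\log(p-s)}+\sqrt{2\log s}$ (Butucea et al., 2018; see also Gao and Stoev, 2020). Our lower bound reduces to that model and uses its standard uniform prior. Under heredity, Hao and Zhang (2014) study screening and Ye and Yang (2019) study estimation rates, both for two-way interactions in regression. Nakamura and Emoto (2026) select factorial effect modifiers from independent samples with fixed $K$. We know of no earlier minimax screening threshold under complete randomization.

We borrow several tools. The permanent inequality of Bristiel and Caputo (2024) is essential. Our exponential identity refines the inequality $e^{u-u^2/6}\le1+u+u^2/3$ of Delyon (2009). The convex comparison and pairing arguments follow ideas of Hoeffding (1963). The robust cutoff is in the spirit of Catoni (2012), and estimating scale from the small contrasts is classical (Lenth, 1989).

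### 1.4 Notations

Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and
$$\ell(x)=\sqrt{2\log x},\qquad x\ge1.$$
The letter $C$ denotes absolute constants, and $\Phi$ is the standard normal distribution function. Huber's function is $\rho_a(u)=\max_{|w|\le a}(wu-w^2/2)$. In limit statements, all quantities may vary with $N$.

## 2 Factorial experiment: The setup

There are $K\ge2$ binary factors and $Q=2^K$ arms $z\in\{0,1\}^K$. Unit $i\in[N]$ has fixed potential outcomes $Y_i(z)$. Their mean is $\overline Y(z)$ and their variance, with divisor $N-1$, is $S(z,z)$. The assignment $(Z_i)$ is uniform among those placing $N(z)\ge1$ units in arm $z$, and we observe $Y_i=Y_i(Z_i)$. Let $\widehat Y(z)$ and $\widehat S(z,z)$ be the sample mean and variance in arm $z$.

For $\mathcal K\subset[K]$, put $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}(2z_k-1)$ and
$$\tau_{\mathcal K}=\frac1Q\sum_zg_{\mathcal K}(z)\overline Y(z),\qquad \widehat\tau_{\mathcal K}=\frac1Q\sum_zg_{\mathcal K}(z)\widehat Y(z).$$
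Neyman's variance bound and its estimator are the same for all effects:
$$v^2=\frac1{Q^2}\sum_z\frac{S(z,z)}{N(z)},\qquad \widehat v^2=\frac1{Q^2}\sum_z\frac{\widehat S(z,z)}{N(z)}.$$
The estimator requires $N(z)\ge2$ and satisfies $\mathbb E\widehat v^2=v^2$.

Given a depth $D\le K$, the target is
$$\mathbb M^\star=\{\mathcal K:1\le|\mathcal K|\le D,\ \tau_{\mathcal K}\ne0\}.$$
Set $s^\star=\max(|\mathbb M^\star|,1)$ and $\tau_{\min}=\min_{\mathbb M^\star}|\tau_{\mathcal K}|$, with $\min\varnothing=\infty$.

A parent of $\mathcal K$ is obtained by deleting one element. The set $\mathtt H(\mathbb M)$ of *candidates* of a model $\mathbb M$ contains all singletons. It also contains each set of order $2,\dots,D$ having at least one parent in $\mathbb M$ (weak heredity), or all parents in $\mathbb M$ (strong heredity). One of these rules is fixed throughout. Call $\mathbb M$ *hereditary* if $\mathbb M\subset\mathtt H(\mathbb M)$.

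Let $m_d$ count the members of $\mathtt H(\mathbb M^\star)$ of order $d$, and put $M_d=m_1+\dots+m_d$ and $m^\star=M_D$. Levels without candidates are ignored.

## 3 Forward screening in factorial experiments

### 3.1 Procedure and cutoffs

**Algorithm 1 (Forward screening).** Start with $\widehat{\mathbb M}$ empty. For $d=1,\dots,D$:

1. List the members of $\mathtt H(\widehat{\mathbb M})$ of order $d$. Let $\widehat m_d$ be their number and $\widehat M_d=\widehat m_1+\dots+\widehat m_d$.
2. Add to $\widehat{\mathbb M}$ every listed set with $|\widehat\tau_{\mathcal K}|>t_d$.

By orthogonality, the weighted regressions of FFS return the coefficient $\widehat\tau_{\mathcal K}$ and standard error $\widehat v$ in every working model. Their procedure is therefore Algorithm 1 with the *Bonferroni cutoff*
$$t_d=\widehat v\,\Phi^{-1}\{1-\alpha_d/(2\widehat m_d)\}.\tag{3.1}$$

We introduce two other cutoffs, each with a tuning parameter $\omega>0$. Given a known or estimated scale $\widetilde v$, the *cumulative cutoff* is
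$$t_d=\widetilde v\,\{\ell(\widehat M_d)+\omega\}.\tag{3.2}$$
When all $N(z)\ge2$, the *robust cutoff* is
$$t_d=\widehat\Gamma\{\ell(\widehat M_d)\}+\omega\widehat v,\tag{3.3}$$
where
$$\widehat\Gamma(x)=\inf_{\lambda>0}\frac{x^2/2+\widehat\Psi(\lambda)}{\lambda},\qquad \widehat\Psi(\lambda)=\sum_z\frac1{N(z)-1}\sum_{\substack{i<i'\\Z_i=Z_{i'}=z}}\rho_4\!\left\{\frac{\lambda(Y_i-Y_{i'})}{QN(z)}\right\}.\tag{3.4}$$
Replacing $\rho_4(u)$ by $u^2/2$ would give $\widehat\Gamma(x)=\widehat vx$. Huber's function prevents an outlier from being multiplied by the growing factor $x$.

### 3.2 Forward screening consistency

**Condition 1 (Heredity).** The model $\mathbb M^\star$ is hereditary.

**Theorem 1 (Perfect screening for arbitrary outcomes).** *Assume Condition 1, and use (3.2) with a positive constant $\widetilde v\ge v$. If*
$$\tau_{\min}\ge\widetilde v\left\{\sqrt{2\log m^\star}+\sqrt{2\log s^\star}+2\omega\right\},$$
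*then $\mathbb P(\widehat{\mathbb M}\ne\mathbb M^\star)\le242/\omega^2$.*

For an unknown scale, assume $v>0$ and consider the following conditions.

**Condition 2 (Signal margin).** We have $\omega\to\infty$ and $\{\tau_{\min}/v-\ell(m^\star)-\ell(s^\star)\}/\omega\to\infty$.

**Condition 3 (Non-collapsing standard error).** We have $\omega\widehat v/v\to\infty$ in probability.

The sequence $\omega$ may grow arbitrarily slowly. We also define a Lindeberg index. With $e_i(z)=\{Y_i(z)-\overline Y(z)\}/\{QN(z)v\}$, let
$$L(t)=\sum_z\frac{N(z)}N\sum_ie_i(z)^2\mathbf 1\{|e_i(z)|>t\},\qquad \Lambda=\inf_{t>0}\{t+L(t)\}.$$
Lindeberg's condition is $\Lambda\to0$. By Lemma 4 it implies Condition 3 whenever $\omega\to\infty$. Condition 3 itself does not require $\widehat v$ to be consistent.

**Theorem 2 (Perfect screening with unknown scale).** *Under Condition 1, $\mathbb P(\widehat{\mathbb M}=\mathbb M^\star)\to1$ as $N\to\infty$ in each of the following cases.*

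*(i) Robust cutoff. All $N(z)\ge2$, cutoff (3.3) is used, and Conditions 2 and 3 hold.*

*(ii) No replication. All $N(z)=1$, Condition 2 holds, $\Lambda\,\ell(m^\star)=O(1)$, and at most $q=\lceil Q/K\rceil$ of the $Q$ parameters $\tau_{\mathcal K}$ are nonzero. Cutoff (3.2) is used, with $Q\widetilde v^2$ equal to the sum of the $Q-q$ smallest values of $\widehat\tau_{\mathcal K}^2$.*

*(iii) Bonferroni cutoff. All $N(z)\ge2$, cutoff (3.1) is used, $\Lambda\to0$, and for a fixed $\eta\in(0,1)$,*
$$\sum_dm_d^\eta\alpha_d^{1-\eta}\to0,\qquad |\tau_{\mathcal K}|\ge v\{(1+\eta)\ell(m_d/\alpha_d)+\ell(s^\star)\}\quad(\mathcal K\in\mathbb M^\star,\ d=|\mathcal K|).$$

**Remark 1 (Comparison with FFS).** Conditions 1 and 3 of FFS make both $v$ and $\max_{i,z}|e_i(z)|$ of order at most $N^{-1/2}$, so $\Lambda\to0$. Since $m_d,s^\star\le N$ and $D\le\log_2N$, their choice $\alpha_d=\Theta(N^{-\delta'})$ satisfies (iii) for small $\eta$. The required effect size is then $O(\sqrt{\log N/N})$. Thus (iii) contains their Theorem 1, without using their correlation condition.

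**Remark 2 (An unknown scale requires some condition).** In a balanced design, compare the population $Y_i(z)=z_1$ with the one in which only $Y_1(z)$ is changed, to $(1-N)z_1$. The first has one nonzero effect and the second has none. Their data coincide with probability $1/2$, so any procedure errs with probability at least $1/4$ on one of them. Adding the same tiny centered noise to both makes $v>0$ and leaves the signal margins arbitrarily large. Hence Condition 3 cannot simply be deleted. This is the obstruction of Bahadur and Savage (1956).

## 4 Optimality of forward screening

### 4.1 The minimax threshold

Take $D=K$ and an integer $1\le s<Q$. Define
$$\bar m=\begin{cases}Ks,&\text{weak heredity},\\ \max\Big[K,\ s,\ \max_{2\le d\le K}\min\big\{\binom Kd,\ s^{d/(d-1)}\big\}\Big],&\text{strong heredity},\end{cases}$$
and
$$T=\sqrt{2\log\bar m}+\sqrt{2\log s}.$$
For given group sizes and $\mu,v_0>0$, let $\mathcal P$ consist of all finite populations satisfying Condition 1 with $|\mathbb M^\star|\le s$, $v\le v_0$ and $\tau_{\min}\ge\mu v_0$.

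**Theorem 3 (Exact threshold).**

*(i) If $\mu\ge T+C+2\omega$, Algorithm 1 with cutoff (3.2) and $\widetilde v=v_0$ satisfies*
$$\sup_{\mathcal P}\mathbb P(\widehat{\mathbb M}\ne\mathbb M^\star)\le242/\omega^2.$$

*(ii) If $K\to\infty$, $\max_zN(z)\le N/2$ and $\mu-T\to-\infty$, then*
$$\inf_{\widehat{\mathbb M}}\sup_{\mathcal P}\mathbb P(\widehat{\mathbb M}\ne\mathbb M^\star)\to1.$$
*The infimum covers all procedures, including those that know $s$, $\mu$ and $v_0$.*

The minimax error thus passes from one to zero within a bounded number of standard errors of $T$. The lower bound uses Gaussian arrays, so arbitrary tails cost only a bounded amount. The proof also gives $\ell(m^\star)+\ell(s^\star)\le T+C$. Consequently, under their stated conditions, Theorem 2(i) and (ii) reach $T$ up to a slowly diverging margin without knowing $s$ or $v$.

### 4.2 The gain from heredity

**Corollary 1 (Phase diagram).** *If $K\to\infty$ and $s=K^{\beta+o(1)}$ for a fixed $\beta>0$, then $T\sim(\sqrt\beta+\sqrt\gamma)\sqrt{2\log K}$, where*
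$$\gamma=\begin{cases}\beta+1,&\text{weak heredity},\\ \max\{\lceil\beta\rceil,\ \beta+\beta/\lceil\beta\rceil\},&\text{strong heredity}.\end{cases}$$

Strong heredity lowers the leading constant exactly when $\beta$ is not an integer. If $v=O(N^{-1/2})$, effects of order $\sqrt{\log K/N}$ suffice in this regime. That is at most of order $\sqrt{\log\log N/N}$.

## 5 Discussion

On the event $\widehat{\mathbb M}=\mathbb M^\star$, the restricted least squares estimator of FFS and its standard error equal their oracle versions. Any limit law for the oracle statistic therefore remains valid after screening under Theorem 2.

The numerical constants here are not optimized, and the choice of $\omega$ in small experiments needs separate study. We have not treated fractional designs or violations of heredity.

## A General results on factorial effect estimators

Write $W_{\mathcal K}=\widehat\tau_{\mathcal K}-\tau_{\mathcal K}$ and $\theta=\log(N!)/(N\log N)$. The bounds $(N!)^2\ge N^N$ and $N!\ge(N/e)^N$ give
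$$1/2\le\theta\le1,\qquad N^{1-\theta}\le e.\tag{A.1}$$
Let $\Psi(\lambda)$ be either $v^2\lambda^2/2$ or, when all $N(z)\ge2$, $\mathbb E\widehat\Psi(\lambda)$. Define
$$\Gamma(x)=\inf_{\lambda>0}\{x^2/2+\Psi(\lambda)\}/\lambda.$$
The first choice gives $\Gamma(x)=vx$.

**Theorem 4 (Gaussian tails up to one common term).** *For every finite population, every allocation and either choice of $\Psi$, the following hold.*

*(i) There is a random variable $R\ge0$ with $\mathbb ER^2\le32v^2$ such that, for all $\mathcal K\subset[K]$ and $x\ge0$,*
$$\mathbb P\{|W_{\mathcal K}|>R+\Gamma(x)\}\le2e^{-\theta x^2/2}.$$

*(ii) If $x_{\mathcal K}\ge0$ and $\sum e^{-x_{\mathcal K}^2/2}\le1$ over a fixed family of effects, then over that family*
$$\mathbb E\max_{\mathcal K}\{|W_{\mathcal K}|-\Gamma(x_{\mathcal K})\}_+^2\le81v^2.$$

*(iii) For every fixed list $\mathcal K_1,\mathcal K_2,\dots$ of distinct effects,*
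$$\mathbb E\max_k\{|W_{\mathcal K_k}|-\Gamma(\ell(k))\}_+^2\le121v^2.$$

A single $W_{\mathcal K}$ can have heavy tails. However, an outlying observation enters every contrast with the same absolute weight, so its cost is paid only once, through $R$.

## B Technical proofs

### B.1 Preliminaries: inequalities for random permutations

If $v=0$, all $W_{\mathcal K}$ vanish and Theorems 1 and 4 are immediate. By scaling, we take $v=1$ in Sections B.1–B.4.

Create $N$ slots with labels $z^{(1)},\dots,z^{(N)}$, using label $z$ exactly $N(z)$ times. A uniform permutation $\pi$ places unit $\pi(j)$ in slot $j$. With $\xi_j=e_{\pi(j)}(z^{(j)})$,
$$W_{\mathcal K}=\sum_jg_{\mathcal K}(z^{(j)})\xi_j,\qquad \mathbb E\xi_j=0,\qquad \sum_j\mathbb E\xi_j^2=1-\frac1N,$$
and $L(t)=\sum_j\mathbb E\xi_j^2\mathbf 1\{|\xi_j|>t\}$.

**Lemma 1 (Bristiel and Caputo, 2024, Corollary 1.14).** *For nonnegative functions $f_1,\dots,f_N$ on $[N]$,*
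$$\mathbb E\prod_jf_j(\pi(j))^\theta\le\prod_j\{\mathbb Ef_j(\pi(j))\}^\theta.$$

Their statement bounds the permanent of a nonnegative $N\times N$ matrix by the product of the $\ell_{1/\theta}$ norms of its rows. Dividing by $N!=N^{N\theta}$ gives the form above.

Call a finite vector a *profile* if its coordinates are nonnegative and nonincreasing, and let $\|\cdot\|$ be the maximum norm. Nonnegative scalars are profiles. So are the functions
$$p(y):t\mapsto|y|\mathbf 1\{|y|\ge t\},$$
which we identify with finite vectors because $y$ will range over a finite set. When all $N(z)\ge2$, define for an even function $b$
$$\mathcal U(b)=\sum_z\frac1{N(z)-1}\sum_{j<k:\ z^{(j)}=z^{(k)}=z}b(\xi_j-\xi_k).$$
In particular, $\widehat v^2=\mathcal U(y\mapsto y^2)$.

**Lemma 2 (Maximal inequalities).** *For random profiles $B_j$, write $\sigma^2=\sum_j\mathbb E\|B_j\|^2$ and $V=\mathbb E\|\sum_j(B_j-\mathbb EB_j)\|^2$.*

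*(a) If the $B_j$ are independent, then $V\le8\sigma^2$.*

*(b) If $B_j=b_j(\pi(j))$ for a uniform permutation of at least two elements, then $V\le32\sigma^2$.*

*(c) If $B_j=b_j(\pi(2j-1),\pi(2j))$ for $j\le n=\lfloor N/2\rfloor$, then $V\le C\sigma^2$.*

*(d) If $b$ is even and profile-valued, then $\mathbb E\|\mathcal U(b)-\mathbb E\,\mathcal U(b)\|^2\le C\,\mathbb E\,\mathcal U(\|b\|^2)$.*

*Proof.* (a) Symmetrization with independent signs $\varepsilon_j$ gives $V\le4\mathbb E\|\sum\varepsilon_jB_j\|^2$. Condition on the $B_j$. Each is $\|B_j\|$ times a convex combination of vectors $(1,\dots,1,0,\dots,0)$, so by convexity it suffices to treat multiples of such vectors. The coordinates of the sum are then partial sums of $\varepsilon_j\|B_j\|$ in one fixed order. Lévy's inequality bounds their expected squared maximum by $2\sum\|B_j\|^2$.

(b) Let $U_1,\dots,U_N$ be independent and uniform on $[N]$. For each value $i$ that occurs, choose uniformly one $j$ with $U_j=i$ and set $\pi(j)=i$. Match the remaining indices to the unused values uniformly at random.

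This construction is equivariant under separate relabelings of indices and values, so $\pi$ is uniform. Given $\pi$, the variable $U_j$ equals $\pi(j)$ with probability $1-(1-1/N)^N$, the expected fraction of values that occur. Otherwise it is uniform on the other values. Hence
$$\mathbb E\{b_j(U_j)-\mathbb EB_j\mid\pi\}=\{1-(1-1/N)^{N-1}\}(B_j-\mathbb EB_j).$$
The factor is at least $1/2$. Jensen's inequality and (a) give the claim.

(c) Let $I=\{\pi(2j-1):j\le n\}$ and $F=\sum_jb_j$. First condition on all $\pi(2j-1)$, $j\le n$. By (b), $\sum B_j$ is within $C\sigma$ in $L^2$ of $\sum B_j'$, where
$$B_j'=\frac1{N-n}\sum_{i'\notin I}b_j(\pi(2j-1),i'),\qquad \mathbb E\|B_j'\|^2\le\mathbb E\|B_j\|^2.$$
Next condition only on $I$. By (b) again, $\sum B_j'$ is within $C\sigma$ of
$$X=\frac1{n(N-n)}\sum_{i\in I,\ i'\notin I}F(i,i').$$

Let $\bar F=\sum\mathbb EB_j$, the average of $F$ over distinct pairs. Set $F(i,i)=\bar F$ and $F_1(i)=N^{-1}\sum_{i'}F(i,i')$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\|F(U_1,U_2)\|^2\le n\sigma^2$. Moreover,
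$$X-\bar F=\frac N{N-n}\cdot\frac1n\sum_{i\in I}\{F_1(i)-\bar F\}-\frac{n-1}{N-n}J,$$
where $J$ is the average of $F-\bar F$ over distinct pairs in $I$. By (b), the first term has $L^2$ norm at most $C\sigma$.

To bound $J$, generate $I$ by enlarging $\{U_1,\dots,U_n\}$ uniformly at random to an $n$-set. By symmetry,
$$\mathbb E\{F(U_{2k-1},U_{2k})-\bar F\mid I\}=(1-1/N)J,\qquad k\le\lfloor n/2\rfloor.$$
Average over $k$ and apply Jensen's inequality and (a). Since $N\ge4$, this gives $\mathbb E\|J\|^2\le Cn\sigma^2/\lfloor n/2\rfloor\le C\sigma^2$.

(d) Choose $\lfloor N(z)/2\rfloor$ disjoint pairs of slots in each arm, and give them weight $N(z)/(2\lfloor N(z)/2\rfloor)\le3/2$. The average, over all such choices, of the weighted sum of $b(\xi_j-\xi_k)$ is $\mathcal U(b)$. Apply (c) and Jensen's inequality. ∎

### B.2 Proof of Theorem 4

Define the even functions
$$h(u)=\log\frac{\sinh u}u,\qquad \psi(u)=h(u)+u\coth u-1,$$
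with $h(0)=\psi(0)=0$.

**Lemma 3.** *For either choice of $\Psi$,*
$$\sum_j\mathbb E\psi(\lambda\xi_j)\le\Psi(\lambda)\le\lambda^2/2.$$
*Also, $\Gamma$ is nondecreasing, $\Gamma(x)\le x$, and $\Gamma(x+t)\le\Gamma(x)+t$ for $x,t\ge0$.*

*Proof.* Comparing power series gives $h(u)\le u^2/6$ and $u\coth u-1\le u^2/3$. Thus $\psi(u)\le u^2/2$, which proves the display for the first choice.

For $u>0$, both $h'(u)=\coth u-1/u$ and $(u\coth u)'=\coth u-u/\sinh^2u$ are at most one. Hence $\psi'\le2$, and so $\psi\le\rho_2$.

Let $X,X'$ be independent copies of $\lambda\xi_j$, and let $c$ clip its argument to $[-2,2]$. Take $w=c(X)-c(X')$ in the definition of $\rho_4$. Since $\mathbb EX=0$,
$$\mathbb E\rho_4(X-X')\ge2\mathbb E\{Xc(X)\}-\operatorname{Var}c(X)\ge2\mathbb E\rho_2(X)\ge2\mathbb E\psi(X).$$
Sampling the pair without replacement multiplies the left side by $N/(N-1)$, because $\rho_4(0)=0$. Summing over pairs gives the lower bound on $\mathbb E\widehat\Psi$. The upper bound follows from $\widehat\Psi(\lambda)\le\lambda^2\widehat v^2/2$.

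Monotonicity of $\Gamma$ and the bound $\Gamma(x)\le x$ are now clear. For both choices, $\Psi(\lambda)/\lambda^2$ is nonincreasing. Substituting $\lambda=ux$ shows that $\Gamma(x)/x$ is nonincreasing too. Therefore $\Gamma(x+t)\le(1+t/x)\Gamma(x)\le\Gamma(x)+t$ for $x>0$, and the case $x=0$ is immediate. ∎

*Proof of Theorem 4.* (i) Put
$$R=\Big\|\sum_j\{p(\xi_j)-\mathbb Ep(\xi_j)\}\Big\|.$$
Lemma 2(b) gives $\mathbb ER^2\le32$. Since $h$ is convex, $\varphi(u)=h(u)/u$ increases from zero to one on $(0,\infty)$. Thus
$$\frac{h(\lambda y)}\lambda=\int_0^\infty|y|\mathbf 1\{|y|\ge u/\lambda\}\,d\varphi(u).\tag{B.1}$$
It follows that, simultaneously for all $\lambda>0$,
$$\sum_j\{h(\lambda\xi_j)-\mathbb Eh(\lambda\xi_j)\}\le\lambda R.\tag{B.2}$$

The identity $e^{\pm u-h(u)}=u\coth u\pm u$ and $\mathbb E\xi_j=0$ give, for either sign,
$$\mathbb Ee^{\pm\lambda\xi_j-h(\lambda\xi_j)}=1+\mathbb E(\psi-h)(\lambda\xi_j)\le\exp\{\mathbb E(\psi-h)(\lambda\xi_j)\}.$$
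Apply Lemma 1 with the signs of $\pm g_{\mathcal K}$, and then use (B.2) and Lemma 3:
$$\mathbb E\exp\{\theta\lambda(\pm W_{\mathcal K}-R)\}\le\exp\{\theta\Psi(\lambda)\}.$$
By Markov's inequality, $\pm W_{\mathcal K}-R$ exceeds $\{x^2/2+\Psi(\lambda)\}/\lambda$ with probability at most $e^{-\theta x^2/2}$. Taking a minimizing sequence of $\lambda$ proves (i).

(ii) Let $A=\max_{\mathcal K}\{|W_{\mathcal K}|-R-\Gamma(x_{\mathcal K})\}_+$. There are at most $Q\le N$ effects. Part (i) at $x_{\mathcal K}+t$, Lemma 3, Hölder's inequality and (A.1) give
$$\mathbb P(A>t)\le2e^{-\theta t^2/2}\sum_{\mathcal K}e^{-\theta x_{\mathcal K}^2/2}\le2e^{-t^2/4}N^{1-\theta}\le2e^{1-t^2/4}.$$
Integration yields $\mathbb EA^2\le4+4\log(2e)<11$. Finally, $\sqrt{32}+\sqrt{11}<9$.

(iii) Take $x_{\mathcal K_k}=\ell(k)+2$. An integral comparison gives
$$\sum_{k\ge1}e^{-\{\ell(k)+2\}^2/2}\le e^{-2}\Big(1+\int_0^\infty ue^{-2u}\,du\Big)<1.$$
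Now use (ii) and $\Gamma(\ell(k)+2)\le\Gamma(\ell(k))+2$. ∎

### B.3 Proof of Theorem 1

Let $t_d^\star$ be the cutoff computed with $m_d,M_d$ in place of $\widehat m_d,\widehat M_d$. Suppose that
$$|\widehat\tau_{\mathcal K}|>t^\star_{|\mathcal K|}\iff\mathcal K\in\mathbb M^\star\qquad\text{for all }\mathcal K\in\mathtt H(\mathbb M^\star).\tag{B.3}$$
Then $\widehat{\mathbb M}=\mathbb M^\star$ by induction on $d$. Indeed, if the earlier levels are correct, level $d$ uses the true candidate list and the cutoff $t_d^\star$. By Condition 1, that list contains every nonzero effect of order $d$.

Apply Theorem 4(iii) twice: to $\mathtt H(\mathbb M^\star)$ listed by increasing order, and to $\mathbb M^\star$. We obtain $A_1,A_2\ge0$, each with second moment at most $121$, such that
$$\begin{aligned}|\widehat\tau_{\mathcal K}|&\le\Gamma\{\ell(M_{|\mathcal K|})\}+A_1,&&\mathcal K\in\mathtt H(\mathbb M^\star)\setminus\mathbb M^\star,\\ |\widehat\tau_{\mathcal K}|&\ge|\tau_{\mathcal K}|-\ell(s^\star)-A_2,&&\mathcal K\in\mathbb M^\star.\end{aligned}\tag{B.4}$$
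Take $\Gamma(x)=x$. Since $\widetilde v\ge1$, the signal assumption implies (B.3) whenever $A_1,A_2<\omega$. By Markov's inequality this fails with probability at most $242/\omega^2$. ∎

### B.4 Proof of Theorem 2

**Lemma 4 (Scale estimation).** *If all $N(z)\ge2$ and $\Psi=\mathbb E\widehat\Psi$, then*
$$\mathbb E\sup_{x\ge0}|\widehat\Gamma(x)-\Gamma(x)|\le C,\qquad \mathbb E|\widehat v^2-1|\le C\Lambda.$$
*In the setting of Theorem 2(ii), $\mathbb E|\widetilde v^2-1|\le C(\Lambda+K^{-1}\log K)$.*

*Proof.* The function $\rho_4(u)/(4u)$ increases from zero to one, so $\rho_4/4$ has a representation of the form (B.1). Consequently,
$$\sup_x|\widehat\Gamma(x)-\Gamma(x)|\le\sup_\lambda\frac{|\widehat\Psi(\lambda)-\Psi(\lambda)|}\lambda\le4\|\mathcal U(p)-\mathbb E\,\mathcal U(p)\|.$$
Since $\mathcal U(\|p\|^2)=\widehat v^2$, Lemma 2(d) gives the first bound.

For the second, split $y^2$ at $|y|=2t$. By Lemma 2(d), the part of $\widehat v^2$ from $|y|\le2t$ has variance at most $Ct^2$. The other part is nonnegative with mean at most $4L(t)$, because
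$$(x-y)^2\mathbf 1\{|x-y|>2t\}\le4x^2\mathbf 1\{|x|>t\}+4y^2\mathbf 1\{|y|>t\}.$$
Take the infimum over $t$.

Now let $N(z)=1$. Orthogonality gives $Q^{-1}\sum_{\mathcal K}W_{\mathcal K}^2=\sum_j\xi_j^2$. The same truncation, with Lemma 2(b), gives
$$\mathbb E\Big|\sum_j\xi_j^2-1\Big|\le C\Lambda+1/Q.$$
Let $\mathbb B$ contain the effects that are nonzero or are discarded by the trimming, so $|\mathbb B|\le2q$. Since at least $Q-q$ effects are zero,
$$0\le\sum_{\mathcal K}W_{\mathcal K}^2-Q\widetilde v^2\le\sum_{\mathcal K\in\mathbb B}W_{\mathcal K}^2.$$
Put $X_{\mathcal K}=(|W_{\mathcal K}|-R)_+$. Theorem 4(i) gives $\mathbb P(X_{\mathcal K}^2>u)\le2e^{-u/4}$, and
$$\sum_{\mathcal K\in\mathbb B}W_{\mathcal K}^2\le4q(R^2+u)+2\sum_{\mathcal K}(X_{\mathcal K}^2-u)_+.$$
At $u=4\log K$, the right side has mean at most $CQK^{-1}\log K$. ∎

*Proof of Theorem 2.* In each case we verify (B.3) with probability tending to one. All stochastic orders below are uniform in $d$ and $\mathcal K$.

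(i) Use $\Psi=\mathbb E\widehat\Psi$. By Lemma 4,
$$t_d^\star=\Gamma\{\ell(M_d)\}+\omega\widehat v+O_{\mathbb P}(1).$$
Condition 3 and the first line of (B.4) exclude all null candidates. Since $\Gamma(x)\le x$ and $\mathbb E\widehat v^2=1$, we also have $t_d^\star\le\ell(m^\star)+O_{\mathbb P}(\omega)$. Condition 2 and the second line of (B.4) then retain all nonzero effects.

(ii) Here $K\to\infty$ and $\ell(K)\le\ell(m^\star)\le\sqrt{2K}$. Lemma 4 gives $(\widetilde v-1)\ell(m^\star)=O_{\mathbb P}(1)$, so
$$t_d^\star=\ell(M_d)+\omega\{1+o_{\mathbb P}(1)\}.$$
Apply (B.4) with $\Gamma(x)=x$, and Condition 2.

(iii) Write $\ell_d=\ell(m_d/\alpha_d)$. The tuning condition implies $\min_d\ell_d\to\infty$. For $x\ge0$ and standard normal $\zeta$, we have $2\{1-\Phi(x)\}=e^{-x^2/2}\mathbb Ee^{-x|\zeta|}$. By Jensen's inequality this lies between $e^{-(x+1)^2/2}$ and $e^{-x^2/2}$. The Bonferroni quantile therefore lies in $[\ell_d-1,\ell_d]$, and Lemma 4 gives $t_d^\star=\ell_d\{1+o_{\mathbb P}(1)\}$.

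For candidates of order $d$, set $x_{\mathcal K}=\sqrt{1-\eta}\,\ell_d$. Then
$$\sum_{\mathcal K}e^{-x_{\mathcal K}^2/2}=\sum_dm_d^\eta\alpha_d^{1-\eta}\to0.$$
By Theorem 4(ii), null candidates satisfy $|\widehat\tau_{\mathcal K}|\le\sqrt{1-\eta}\,\ell_d+O_{\mathbb P}(1)$. By (B.4), nonzero effects satisfy $|\widehat\tau_{\mathcal K}|\ge(1+\eta)\ell_d-O_{\mathbb P}(1)$. This proves (B.3). ∎

### B.5 Proof of Theorem 3

**Lemma 5 (Counting candidates).** *Let $D=K$ and $1\le s<Q$.*

*(a) A hereditary model with at most $s$ members has at most $C\bar m\log(2s)$ candidates.*

*(b) Some hereditary model with at most $s/2$ members has at least $\max[K,\ \bar m/\{C\log(2s)\}]$ candidates outside itself.*

*Proof.* (a) Under weak heredity there are at most $K(s+1)\le2\bar m$ candidates.

Under strong heredity, all $2^d-2$ nonempty proper subsets of an order-$d$ candidate belong to the model. Hence $d\le\log_2(s+2)$. The inequality of Loomis and Whitney (1949) states that $|A|^{d-1}\le\prod_{i=1}^d|A_{-i}|$ for $A\subset[K]^d$, where $A_{-i}$ is the projection deleting coordinate $i$. Apply it, for $d\ge2$, to all orderings of the $m_d$ candidates of order $d$:
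$$(d!\,m_d)^{d-1}\le\{(d-1)!\,s\}^d.$$
Thus $m_d\le s^{d/(d-1)}$. As $m_d\le\binom Kd$ and $m_1=K$, every level has at most $\bar m$ candidates.

(b) Let $a$ be the largest number of outside candidates among hereditary models with at most $s/2$ members. The empty model gives $a\ge K$, which settles $s<8$. Otherwise put $k=\lfloor\log_2(s/2)\rfloor<K$.

Under weak heredity, take all nonempty subsets of $[k]$. Then
$$a\ge2^k(K-k)\ge\frac{sK}{4(k+1)},$$
as required.

Under strong heredity, let $\mathbb S(n,d)$ consist of the nonempty subsets of $[n]$ with fewer than $d$ elements. This model is hereditary and has at least $\binom nd$ outside candidates. The choice $\mathbb S(k,\lceil k/2\rceil)$ gives
$$a\ge\frac{2^k}{k+1}\ge\frac s{4(k+1)}.$$

It remains to handle the term of $\bar m$ indexed by $d\ge2$. If $s\le4^{d+1}$, then $s^{d/(d-1)}\le64s$, and the last display suffices. Otherwise let $n\le K$ be largest with $\nu_n=\sum_{i<d}\binom ni\le s/2$. Then $a\ge\binom nd$, which suffices if $n=K$.

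If $n<K$, the bound $\nu_{n+1}\le2\nu_n$ gives $\nu_n>s/4>4^d$, so $n>2d$. Using $\nu_n\le d\binom n{d-1}$ and $\nu_n\le\{en/(d-1)\}^{d-1}$, we obtain
$$\binom nd=\binom n{d-1}\frac{n-d+1}d\ge\frac s{4d}\cdot\frac n{4(d-1)}\ge\frac{s^{d/(d-1)}}{64ed}.$$
Since $d<\log_4s$, the proof is complete. ∎

We also use an elementary fact. For $x,y\ge1$,
$$x\le Cy\log\{2\max(x,y)\}\quad\Longrightarrow\quad\ell(x)\le\ell(y)+C'.\tag{B.5}$$
Indeed, if $x>y$, then $\ell(x)-\ell(y)\le\min\{\ell(x),\,2\log(x/y)/\ell(x)\}$, which is bounded.

*Proof of Theorem 3.* (i) Since $\bar m\ge s$, Lemma 5(a) and (B.5) give $\ell(m^\star)+\ell(s^\star)\le T+C$. Apply Theorem 1.

(ii) Scale so that $v_0=1$.

**A prior on models.** Take $\mathbb M_0$ from Lemma 5(b), and let $\mathbb A$ be its set of $a$ outside candidates. Put $r=\min(\lceil s/2\rceil,\lfloor a/2\rfloor)\ge1$. Since $\bar m\ge s$, Lemma 5(b) and (B.5) give
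$$\ell(r)+\ell(a-r)\ge T-C.\tag{B.6}$$
Draw a uniform $r$-subset $\mathbb B$ of $\mathbb A$. The model $\mathbb M_0\cup\mathbb B$ is hereditary and has at most $s$ members. Set $\tau_{\mathcal K}=\mu$ on it and $\tau_{\mathcal K}=0$ elsewhere.

**A prior on populations.** Let $\epsilon_{iz}$ be independent standard normal variables, with means $\bar\epsilon_z$ over $i\in[N]$. Put $\sigma^2=(1+Q^{-1/2})^{-1}$ and
$$Y_i(z)=\sum_{\mathcal K}\tau_{\mathcal K}g_{\mathcal K}(z)+\sigma_z(\epsilon_{iz}-\bar\epsilon_z),\qquad \sigma_z^2=\frac{Q\sigma^2}{1/N(z)-1/N}.$$
The finite-population effects are exactly the $\tau_{\mathcal K}$. Moreover,
$$\frac{v^2}{\sigma^2}=\frac1Q\sum_z\frac{\chi_z}{1-N(z)/N},$$
where the $\chi_z$ are independent $\chi^2_{N-1}/(N-1)$ variables. Because $N(z)\le N/2$, this ratio has mean at most $1+2/Q$ and variance at most $8/\{Q(N-1)\}$. By Chebyshev's inequality, $v\le1$ with prior probability tending to one. On that event the population belongs to $\mathcal P$.

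**The best procedure.** Given the assignment and $\mathbb B$, the arm means are independent normal variables with variance $Q\sigma^2$. The within-arm residuals are independent of them, and their law does not involve $\mathbb B$. Hence the $\widehat\tau_{\mathcal K}$ are sufficient for $\mathbb B$, and they are independent $\mathcal N(\tau_{\mathcal K},\sigma^2)$ variables.

The posterior probability of $\mathbb B$ is proportional to $\exp(\mu\sum_{\mathcal K\in\mathbb B}\widehat\tau_{\mathcal K}/\sigma^2)$. The Bayes rule therefore selects the $r$ largest estimates in $\mathbb A$. Its success probability is
$$\mathbb P\Big(\max_{k\le r}\zeta_k+\max_{k\le a-r}\zeta_k'<\mu/\sigma\Big),$$
where all $\zeta_k,\zeta_k'$ are independent standard normal variables.

The variables $\max_{k\le n}\zeta_k-\ell(n)$, $n\ge1$, form a tight family. Eventually $\mu\le T=O(\sqrt K)$, so $\mu/\sigma=\mu+o(1)$. By (B.6) and $\mu-T\to-\infty$, the success probability tends to zero. The worst-case success probability of any procedure is at most this quantity divided by the prior probability of $\mathcal P$. This proves (ii). ∎

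### B.6 Proof of Corollary 1

The weak case is immediate. Under strong heredity, put $j=\lceil\beta\rceil$. For fixed $d\ge2$, the corresponding term of $\bar m$ is $K^{\min\{d,\ \beta d/(d-1)\}+o(1)}$. Its exponent equals $d$ for $d\le j$, and equals $\beta+\beta/j$ for $d=j+1$. All later terms, and $s$ itself, are at most $s^{1+1/j}$. Including the term $K$ gives
$$\frac{\log\bar m}{\log K}\to\max\{j,\ \beta+\beta/j\}.\qquad∎$$
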